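\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{step}{Step}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{Misreporting Costs and the Voter's Welfare:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{vaccari2021} studies an election in which two candidates commit to policies in sequence and a biased media outlet, at a cost, can misreport their relative quality. He computes the equilibrium policies and finds that a higher cost never hurts the voter. I give a short, self-contained proof of these results under his assumptions: quality is uniform on a sufficiently wide interval, policy losses and misreporting costs are quadratic, the outlet's stake is fixed, and play follows the sender-preferred pure-strategy equilibrium among those that pass the Intuitive Criterion. The proof neither classifies the equilibria of the communication subgame nor computes the challenger's best-response function. A single welfare argument covers all cost levels and avoids an incorrect step in the 2021 proof.
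\end{abstract}

\tableofcontents

\section{Introduction}

Laws against false news aim to help voters by making lies expensive. Their effect is not obvious, because candidates adapt their platforms to the power of the media. When the price of a lie goes up, the alternatives on the ballot change together with the information about them.

\citet{vaccari2021} settles this question in a model with a representative voter, two office-seeking candidates who move in sequence, and one biased outlet that knows which candidate is better. His main result has two parts. The first gives the equilibrium policies in closed form. The second says that the voter's welfare is flat in the cost of misreporting up to a threshold, and then rises strictly toward its complete-information level. Welfare rises even over a range of costs in which the voter is misled more and more often.

This paper proves both parts, together with the description of equilibrium reporting on which they rest. I keep the original assumptions: a uniform state with wide support, quadratic losses and costs, a fixed gain for the outlet, and the sender-preferred selection among pure-strategy equilibria that pass the Intuitive Criterion. No earlier result is used as an input. The argument has three components.

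First, the selected equilibrium of the communication subgame can be found without describing the others. Two applications of the Intuitive Criterion and one of Bayes' rule bound the outlet's payoff in almost every state. A single pooling equilibrium attains the bound.

Second, the equilibrium policies can be verified directly. Against the proposed policy of the incumbent, an improvement for the challenger would have to lie in two disjoint intervals. Against any other policy, one explicit reply gives the challenger more. The same comparison handles proposals anywhere on the real line.

Third, welfare is easier to study as a function of the two policies than as a function of the cost. On a triangle that contains all the equilibrium policy pairs, the voter gains when either policy moves toward her ideal point, provided that the outlet's favorite is elected. A higher cost never moves either policy away from her.

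Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets out the model. Sections~\ref{sec:eqm} and~\ref{sec:welfare} state and explain the results. Section~\ref{sec:disc} compares the proof with the original one, and Section~\ref{sec:concl} closes. The Appendix contains all the proofs.

\section{Related Literature}\label{sec:lit}

The model joins two lines of research. One concerns endorsements and electoral competition. In \citet{chakraborty2016}, an outlet's costless statements about character lead office-seeking parties to court it. The other concerns communication with lying costs \citep{kartik2007,kartik2009}. Within the latter, \citet{hodler2014} consider a binary decision and find that the probability of persuasion is hump-shaped in the cost of dishonesty.

The closest work is \citet{vaccari2021}, of which a revised version appeared as \citet{vaccari2023}.\footnote{All numbering and all comparisons of proofs refer to the 2021 arXiv version. I have not checked the appendix of the journal version.} Lemma~\ref{lem:comm} and Propositions~\ref{prop:pol} and~\ref{prop:wel} below are his results with the same numbers, except that my Lemma~\ref{lem:comm} also covers subgames in which the edge of the state space matters. Several ideas in the proof are his as well. He identifies the pooling equilibrium and the challenger's two relevant replies, which are to undercut the incumbent and to offer the voter's ideal policy. He also observes that the incumbent equalizes the value of these replies. The deviations in my Steps~\ref{st:low} and~\ref{st:under} are pared-down forms of those in his Lemmata~A.3 and~A.5. What I add is the shorter route from these ideas to the results.

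More recently, \citet{sanesi2026} compare one sender with two and study further refinements of the one-sender equilibria. For the set of equilibria that pass the Intuitive Criterion, they refer to Vaccari's classification. That classification matters for their purposes, but the results considered here do not need it.

\section{The Model}\label{sec:model}

An incumbent $i$ publicly commits to a policy $q_i\in\R$. A challenger $c$ sees it and publicly commits to $q_c\in\R$. The communication subgame follows. A media outlet $m$ learns a state $\theta$, which I also call its type, and issues a report $r\in\R$. A voter $v$ sees the report and elects $b\in\{i,c\}$.

{\bf The State.} The state is the incumbent's advantage in quality. It is uniformly distributed on $\Theta=[-\phi,\phi]$, and only the outlet observes it.

{\bf Payoffs.} Each candidate maximizes the probability of being elected. The voter and the outlet have ideal policies $\varphi_v$ and $\varphi_m$, with $\Delta=\varphi_v-\varphi_m>0$. For a weight $\gamma>0$, the voter receives $-\gamma(\varphi_v-q_b)^2+\ind\{b=i\}\theta$. Define
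\[
\tau_j=\gamma\left[(\varphi_j-q_i)^2-(\varphi_j-q_c)^2\right],\qquad j\in\{v,m\}.
\]
The voter's gain from electing $i$ instead of $c$ is $\theta-\tau_v$. The outlet endorses $i$ if $\theta>\tau_m$, and $c$ otherwise. It receives $\xi>0$ if the endorsed candidate is elected, and it pays $k(r-\theta)^2$ in any case. The parameter $k>0$ is the cost of misreporting.

{\bf Influential News.} As in the original model, I assume throughout that $\phi\geq 3\gamma\Delta^2$.

{\bf Strategies and Equilibrium.} Strategies are pure, and reporting and voting rules are measurable. In a perfect Bayesian equilibrium (PBE) of the subgame, every type reports optimally, the ballot after every report is optimal under the voter's belief, and beliefs are a conditional distribution of the state given the report.

Let $U(\theta)$ be the payoff of type $\theta$ in a PBE. Let $J(r)$ be the set of types that would get at least $U(\theta)$ from report $r$ followed by some ballot that is optimal under some belief on $\Theta$. Call a ballot \emph{admissible} after $r$ if it is optimal under some belief concentrated on $J(r)$. The PBE fails the Intuitive Criterion \citep{cho1987} if, for some $r$, some type in $J(r)$ strictly gains from $r$ under every admissible ballot. Otherwise, I call it \emph{intuitive}.

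An intuitive PBE is \emph{sender-preferred} if it maximizes the outlet's expected payoff among intuitive PBE.\footnote{This is the selection carried out in Appendix~A.1 of \citet{vaccari2021}. His main text describes it by having an indifferent voter side with the outlet. Lemma~\ref{lem:comm} shows that she does so after the pooling report.} In an \emph{equilibrium} of the whole game, a sender-preferred PBE follows every pair of proposals, the challenger best responds to every $q_i$, and the incumbent chooses optimally. A candidate with several optimal proposals picks one nearest to $\varphi_m$.

{\bf Normalization.} Put
\[
x=\frac{q_i-\varphi_m}{\Delta},\qquad y=\frac{q_c-\varphi_m}{\Delta},\qquad
\bar k=\frac{\xi}{\gamma^2\Delta^4},\qquad L=\sqrt{\bar k/k}.
\]
Measure states, reports, thresholds and the voter's payoff in units of $\gamma\Delta^2$, keeping the same symbols. The outlet's ideal policy is now $0$, the voter's is $1$, and
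\begin{equation}\label{eq:tau}
\phi\geq3,\qquad \tau_m=x^2-y^2,\qquad \tau_v=(1-x)^2-(1-y)^2=\tau_m-2(x-y).
\end{equation}
Up to a positive factor, the outlet's payoff is
\[
L^2\,\ind\{\text{the endorsed candidate is elected}\}-(r-\theta)^2 .
\]
Thus $L$ is the size of the largest lie that the outlet can afford. Propositions~\ref{prop:pol} and~\ref{prop:wel} are stated in the original units, and everything else in the normalized ones. I write $z^+=\max\{z,0\}$.

\section{Equilibrium}\label{sec:eqm}

I first reduce each communication subgame to a cutoff in the state, and then solve the candidates' game over that cutoff. The proofs are in Appendices~\ref{app:comm} and~\ref{app:pol}.

\subsection{The Communication Subgame}

The outlet pools an interval of states centered at the voter's threshold. The interval is as large as three constraints allow: its length is at most $L$, it does not cross $\tau_m$, and it stays in $\Theta$. Its radius is therefore
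\[
w=\min\left\{L/2,\ |\tau_v-\tau_m|,\ (\phi-|\tau_v|)^+\right\}.
\]

\begin{lemma}\label{lem:comm}
After any proposals $(x,y)\in\R^2$, a sender-preferred PBE exists. Its reports and election outcome are unique up to a null set of states, and are as follows.
\begin{enumerate}
\item[i)] Types with $|\theta-\tau_v|<w$ send a common report $r^*$, after which the voter is indifferent and elects the candidate they endorse. All other types are truthful.
\item[ii)] If $w=\min\{L/2,|\tau_v-\tau_m|\}>0$, then $r^*=\tau_v+w$ when $\tau_m<\tau_v$, and $r^*=\tau_v-w$ when $\tau_m>\tau_v$.
\item[iii)] The incumbent is elected exactly when $\theta>t$, where $t=\tau_v+w\operatorname{sgn}(\tau_m-\tau_v)$.
\end{enumerate}
\end{lemma}

If both proposals lie between the two ideal policies, then $|\tau_v-\tau_m|\leq2\leq\phi-|\tau_v|$. The third term in $w$ can then be dropped, which gives the reporting rule of \citet{vaccari2021}.

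To see why the outlet can do no better, take $\tau_m<\tau_v$. The Intuitive Criterion prevents types above $\tau_v$ from understating quality. A report below $r^*$ that elected the incumbent would therefore attract too many bad types and too few good ones, and the voter would refuse to follow it. Hence $r^*$ is the cheapest standard of evidence that the outlet can face.

\subsection{The Policy-making Stage}

The challenger wants the cutoff $t$ to be high, and the incumbent wants it to be low.

\begin{proposition}\label{prop:pol}
For every $k>0$ an equilibrium exists, and in every equilibrium the proposals are
\[
(q_i^*,q_c^*)=
\begin{cases}
(\varphi_m,\ \varphi_m) & \text{if } k\leq\bar k/4,\\[4pt]
\left(\dfrac{\varphi_v+\varphi_m}{2}-\dfrac{\sqrt{\xi/k}}{4\gamma\Delta},\ \varphi_m\right) & \text{if } \bar k/4<k\leq\bar k,\\[14pt]
\left(\varphi_v+\dfrac{\sqrt{\xi/k}}{4\gamma\Delta}-\sqrt[4]{\dfrac{\xi}{\gamma^2k}},\ \ \varphi_v-\sqrt[4]{\dfrac{\xi}{\gamma^2k}}\right) & \text{if } k>\bar k.
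\end{cases}
\]
After these proposals, the endorsed candidate is elected with probability one.
\end{proposition}

The three ranges of $k$ correspond to $L\geq2$, $1\leq L<2$ and $L<1$. In normalized units they merge into one formula,
\begin{equation}\label{eq:star}
y_*=\left(1-\sqrt L\right)^+,\qquad x_*=\left(\frac{1+y_*^2}{2}-\frac L4\right)^+ .
\end{equation}

For the intuition, let $L<2$. The policy $x_*$ makes the replies $y_*$ and $1$ equally good for the challenger. No reply pleases the voter more than $1$, so an improvement must come through the outlet. It must attract the outlet's endorsement more often than $y_*$ does, which requires $|y|<y_*$. It must also be close enough to the voter for the outlet to deliver her vote, which requires $|1-y|<\sqrt L$. These two requirements are incompatible.

\section{Welfare and Regulation}\label{sec:welfare}

Let $W_v^*(k)$ be the voter's expected payoff in equilibrium. The complete-information benchmark gives her the ideal policy and the better candidate, and is worth $\E[\theta^+]=\phi/4$. The proofs for this section are in Appendix~\ref{app:wel}.

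\subsection{The Voter's Welfare}

\begin{proposition}\label{prop:wel}
The welfare $W_v^*(k)$ equals $\phi/4-\gamma\Delta^2$ on $(0,\bar k/4]$, is strictly increasing on $[\bar k/4,\infty)$, and tends to $\phi/4$ as $k\to\infty$.
\end{proposition}

Suppose that the endorsed candidate is always elected, and move one policy at a time toward the voter. Moving the challenger's policy improves it and narrows the disagreement between the voter and the outlet, so the voter gains twice. Moving the incumbent's policy improves it but widens the disagreement. The gain is proportional to the incumbent's distance from the voter, $1-x$, and the loss to her distance from the challenger, $x-y$. In equilibrium the first distance is the larger one. Together with $\phi\geq3$, this is enough for the gain to prevail.

\subsection{Endogenous Regulation}

Formula~\eqref{eq:star} also shows which cost each candidate would choose before the campaign.

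\begin{corollary}\label{cor:reg}
Let $k_c=\bar k/(3-\sqrt5)^4\approx2.94\,\bar k$. The incumbent's equilibrium probability of election equals $1/2$ on $(0,\bar k/4]$, strictly decreases on $[\bar k/4,k_c]$, and strictly increases toward $1/2$ on $[k_c,\infty)$.
\end{corollary}

The incumbent would thus choose some $k\leq\bar k/4$, which is worst for the voter. This is Lemma~2 of \citet{vaccari2021}. He also notes that the challenger would choose a cost above $\bar k$, and the corollary identifies that cost as $k_c$.

\section{Discussion}\label{sec:disc}

{\bf Communication.} The original proof uses five lemmata on the monotonicity, continuity and jumps of the reporting rule. It then classifies a continuum of equilibria and selects one. Here a payoff bound replaces the classification, and the regularity of the reporting rule never comes up.

{\bf Policy-making.} The original proof derives two one-sided best responses, combines them into a best response with five branches, and maximizes the incumbent's payoff over four ranges of $k$. Here the challenger's problem is solved at the single point $x_*$, by inequality~\eqref{eq:key}, and no derivative is taken.

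{\bf Welfare.} The original proof treats $[\bar k/4,\bar k]$ and $[\bar k,\infty)$ by separate calculations. On the second range it relies on the claim that the equilibrium value of $\tau_m$ decreases in $k$. The incumbent wins with probability $(\phi-\tau_m)/(2\phi)$, so Corollary~\ref{cor:reg} shows that this claim fails on $[\bar k,k_c)$. The proposition is nevertheless true. My proof of it does not depend on how $\tau_m$ moves.

{\bf Scope.} I do not reprove the auxiliary classification of all intuitive PBE, which Vaccari develops for more general cost functions, or the extensions in his supplementary appendix. Neither is part of the statement of Propositions~\ref{prop:pol} and~\ref{prop:wel}.

\section{Conclusion}\label{sec:concl}

In Vaccari's uniform-quadratic model, and under the sender-preferred selection, dearer lies never hurt the voter. Two facts account for this. A higher cost moves both platforms weakly toward her, and the platforms are always closer to each other than either is to her. The second fact keeps the harm from additional persuasion below the benefit from better policies.

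\appendix
\section{Appendix}

\subsection{The Communication Subgame}\label{app:comm}

This section proves Lemma~\ref{lem:comm}. I begin with the two cases in which $w=0$.

If $|\tau_v|\geq\phi$, one candidate is optimal under every belief and strictly better for the voter in almost every state. That candidate is elected almost surely in every PBE. Truthful reporting, with a ballot for that candidate after every report, is an intuitive PBE in which the outlet pays nothing. If $\tau_m=\tau_v\in(-\phi,\phi)$, truthful reporting, with a ballot for $i$ exactly when $r>\tau_v$, is a PBE that gives every type the maximal payoff $L^2$, and so it is intuitive. In both cases the PBE described is sender-preferred, and any PBE that is as good for the outlet has the same reports and winner almost surely.

Now let $|\tau_v|<\phi$ and $\tau_m<\tau_v$. The case $\tau_m>\tau_v$ follows by changing the signs of states, reports and thresholds and exchanging the candidates. This changes the endorsement of the single type $\tau_m$, on which nothing below depends.

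Call a type \emph{high} if it endorses $i$ and \emph{low} otherwise. Call a report \emph{accepted} if the voter elects $i$ after it. Each ballot is optimal under some belief, so
\[
J(r)=\{\theta\in\Theta: U(\theta)\leq L^2-(r-\theta)^2\}.
\]
The voter's posterior mean is at least $\tau_v$ after every accepted report. Hence, if $S$ is the set of types whose reports lie in a given measurable set of accepted reports, iterated expectations give
\begin{equation}\label{eq:bayes}
\int_S(\theta-\tau_v)\,d\theta\geq0 .
\end{equation}

For $r\in[\tau_v,\tau_v+L]$, let $P(r)$ be the set of high types in $(r-L,r]$. It is an interval of positive length with endpoints $\max\{\tau_m,-\phi,r-L\}$ and $\min\{r,\phi\}$. Its midpoint is continuous in $r$, lies below $\tau_v$ at $r=\tau_v$, and lies above $\tau_v$ at $r=\tau_v+L$. Define $r^*\in(\tau_v,\tau_v+L)$ as the least $r$ at which the midpoint equals $\tau_v$.

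The radius of $P(r^*)$ is $w$. Indeed, it is at most each of the three terms that define $w$. It equals one of them, because either an endpoint belongs to $\{\tau_m,-\phi,\phi\}$ or the length is $L$. In particular $r^*\geq\tau_v+w$. If $w=\min\{L/2,\tau_v-\tau_m\}$, then $P(\tau_v+w)$ has endpoints $\tau_v\pm w$, so $r^*=\tau_v+w$, as part (ii) requires.

The first three steps concern an arbitrary intuitive PBE.

\begin{step}\label{st:low}
Every low type obtains $L^2$.
\end{step}
\begin{proof}
Suppose that $\theta$ is low and $U(\theta)<L^2$. All reports close enough to $\theta$ are accepted, since otherwise $\theta$ would deviate to one of them. Take an accepted $r\in(\theta,\tau_v)$. Each type $\theta'\geq\tau_v$ is high and can send $r$, so $U(\theta')\geq L^2-(\theta'-r)^2>L^2-(\theta'-\theta)^2$. Thus $J(\theta)$ lies strictly below $\tau_v$, and only $c$ is admissible after the report $\theta$. That ballot gives $L^2$ to a truthful type $\theta$, which violates the Intuitive Criterion.
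\end{proof}

\begin{step}\label{st:under}
No type $\theta>\tau_v$ sends a report $r<\theta$.
\end{step}
\begin{proof}
Such a report must be accepted, since telling the truth guarantees at least $0$. Choose $z$ with $\max\{r,\tau_v\}<z<\theta$, and let $r'=2z-r$ be the reflection of $r$ in $z$. High types below $z$ are strictly closer to $r$ than to $r'$, so they are not in $J(r')$. Low types differ from $r'$ and already obtain $L^2$, so they are not in $J(r')$ either. Hence only $i$ is admissible after $r'$. Type $\theta$ is strictly closer to $r'$ than to $r$, which violates the Intuitive Criterion.
\end{proof}

\begin{step}\label{st:bound}
Almost no type sends an accepted report below $r^*$.
\end{step}
\begin{proof}
By Step~\ref{st:under}, accepted reports below $\tau_v$ come only from types $\theta\leq\tau_v$. By~\eqref{eq:bayes}, their senders form a null set.

Suppose next that some $r\in[\tau_v,r^*)$ is accepted, and let $S$ be the set of types that send accepted reports not exceeding $r$. A type in $P(r)$ strictly prefers $r$ to every higher report and to every report that is not accepted, so $P(r)\subseteq S$. By Step~\ref{st:under}, $S$ contains no type above $r$. Each type in $S\setminus P(r)$ is therefore low or at most $r-L$, and so lies below $\tau_v$. The midpoint of $P(r)$ also lies below $\tau_v$, by the definition of $r^*$. This contradicts~\eqref{eq:bayes}.
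\end{proof}

\begin{step}\label{st:exist}
There is an intuitive PBE in which the accepted reports are those in $[r^*,\infty)$, the types in $P(r^*)$ send $r^*$, and all other types are truthful.
\end{step}
\begin{proof}
Low types and types above $r^*$ obtain $L^2$. Every other type chooses the better of the truth and the nearest accepted report $r^*$, so all reports are optimal. The voter is indifferent after $r^*$. Any other report on the path reveals a state that is below $\tau_v$ or above $r^*$, and her ballot is optimal there too. Off the path, let her believe that the state is $-\phi$ if $r<r^*$, and $\phi$ if $r>r^*$.

A deviation can pay only for a high type $\theta$ that sends some $r<r^*$ and obtains the ballot $i$. Such a type is in $J(r)$ and is strictly closer to $r$ than to $r^*$. If $\theta\geq\tau_v$, the pooled types below $\tau_v$ are also closer to $r$, and so they are in $J(r)$. In either case $J(r)$ contains a type below $\tau_v$. The ballot $c$ is then admissible, and it removes the gain.
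\end{proof}

\begin{proof}[\bf Conclusion of the proof of Lemma~\ref{lem:comm}]
In any intuitive PBE, Step~\ref{st:bound} implies that almost every high type $\theta<r^*$ obtains at most $\left(L^2-(r^*-\theta)^2\right)^+$. Every other type obtains at most $L^2$. The PBE of Step~\ref{st:exist} attains these bounds. It is therefore sender-preferred, and every sender-preferred PBE attains them almost everywhere.

This determines play outside a null set. A payoff of $L^2$ requires a truthful report and the election of the endorsed candidate. A type in $P(r^*)$ has a positive bound, which by Step~\ref{st:bound} it attains only by sending $r^*$ and having it accepted. A high type below $r^*-L$ cannot afford a report of $r^*$ or more, so its report is not accepted and must be truthful. The incumbent is thus elected exactly above the lower endpoint $\tau_v-w$ of the pool.
\end{proof}

\subsection{The Policy-making Stage}\label{app:pol}

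\begin{proof}[\bf Proof of Proposition~\ref{prop:pol}]
By Lemma~\ref{lem:comm}, the challenger wins with probability $\Pr(\theta\leq t)$. For fixed $x$, this is continuous in $y$, vanishes for large $|y|$, and equals $1/2$ at $y=x$. The best replies therefore form a nonempty compact set, which has a point nearest to $0$.

Without the third term in $w$, the cutoff would be the point of $[\tau_v-L/2,\tau_v+L/2]$ nearest to $\tau_m$, namely
\[
t_0=\max\left\{\tau_v-L/2,\ \min\{\tau_m,\ \tau_v+L/2\}\right\}.
\]
By~\eqref{eq:tau}, $t_0=\tau_m$ whenever $|x-y|\leq L/4$. The actual cutoff $t$ is the point nearest to $t_0$ among those within distance $(\phi-|\tau_v|)^+$ of $\tau_v$. Since $\phi\geq3$,
\begin{equation}\label{eq:edge}
t\leq\max\{t_0,-1\}\ \text{ if }\tau_v\leq1,\qquad\quad t\geq\min\{t_0,1\}\ \text{ if }\tau_v\geq-1 .
\end{equation}

Define $x_*$ and $y_*$ by~\eqref{eq:star}, and put $\delta=x_*-y_*$ and $T=x_*^2-y_*^2$. Substitution gives $\delta=\frac14\left(\min\{L,2-L\}\right)^+$ and $0\leq y_*\leq x_*<1$. Hence $0\leq T<1$, and $T$ is interior to $\Theta$. The definition of $x_*$ also gives
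\begin{equation}\label{eq:indiff}
(1-x_*)^2-L/2\leq T,\quad\text{with equality if } L\leq2 .
\end{equation}

\emph{Against $x_*$, the challenger chooses $y_*$ and the cutoff is $T$.} At $y=y_*$ we have $\delta\leq L/4$ and $|\tau_v|\leq1$, so $t=t_0=\tau_m=T$ by~\eqref{eq:edge}. For any $y\in\R$, \eqref{eq:tau} and~\eqref{eq:indiff} yield
\begin{equation}\label{eq:key}
t_0-T\leq\max\left\{-(1-y)^2,\ \min\left\{y_*^2-y^2,\ L-(1-y)^2\right\}\right\}.
\end{equation}
The inner minimum is negative for every $y\neq y_*$. This is clear if $|y|>y_*$. Otherwise $y_*>0$ and $y<y_*=1-\sqrt L$, so its second entry is negative. Since $\tau_v\leq1$ for all $y$, \eqref{eq:edge} gives $t\leq T$ at $y=1$, and $t<T$ at every $y\notin\{y_*,1\}$. Thus $y_*$ is the best reply nearest to $0$.

\emph{Against any $x\neq x_*$, the challenger can obtain a cutoff above $T$.} By~\eqref{eq:edge}, it suffices to find a reply with $t_0>T$ and $\tau_v\geq-1$.
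\begin{itemize}
\item If $L<2$ and $x<x_*$, take $y=1$. Then $\tau_v\geq0$, and $t_0\geq(1-x)^2-L/2>T$ by the equality in~\eqref{eq:indiff}.
\item If $L<2$ and $x>x_*$, take $y=x-\delta$, where $\delta>0$. Then $t_0=\tau_m=\delta(2x-\delta)>\delta(2x_*-\delta)=T$, and $\tau_v=\tau_m-2\delta>-1$.
\item If $L\geq2$, then $x_*=T=0$. Take $y$ with $|y|<|x|$ and $|x-y|\leq1/2$. Then $t_0=\tau_m>0$, and $\tau_v\geq\tau_m-1>-1$.
\end{itemize}
Hence $x_*$ is the incumbent's unique optimal proposal. On the path $t=\tau_m$, so the endorsed candidate is elected almost surely. The stated formulas follow from $q_i^*=\varphi_m+\Delta x_*$ and $q_c^*=\varphi_m+\Delta y_*$, because $\Delta L=\sqrt{\xi/k}/(\gamma\Delta)$ and $\Delta\sqrt L=\sqrt[4]{\xi/(\gamma^2k)}$.
\end{proof}

\subsection{Voter's Welfare}\label{app:wel}

\begin{proof}[\bf Proof of Proposition~\ref{prop:wel}]
By Proposition~\ref{prop:pol}, normalized welfare is $W(x_*,y_*)$, where
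\[
W(x,y)=-(1-y)^2+\frac1{2\phi}\int_{\tau_m}^{\phi}(\theta-\tau_v)\,d\theta .
\]
Using~\eqref{eq:tau},
\begin{align*}
\phi\,\frac{\partial W}{\partial x}&=(1-x)(\phi-\tau_m)-2x(x-y),\\
\phi\,\frac{\partial W}{\partial y}&=(1-y)(\phi+\tau_m)+2y(x-y).
\end{align*}
Consider the triangle $D=\{(x,y):0\leq y\leq x,\ x-y<1-x\}$. On $D$ we have $x<1$ and $0\leq\tau_m<1$, so $\phi-\tau_m>2>2x$. Both derivatives are therefore positive on $D$.

By~\eqref{eq:star}, $2x_*<1+y_*^2\leq1+y_*$, so $(x_*,y_*)\in D$ for every $k$. As $k$ rises, $L$ falls. Formula~\eqref{eq:star} then shows that $y_*$ is nondecreasing in $k$, and that $x_*$ is strictly increasing where $L\leq2$, that is, for $k\geq\bar k/4$. Since $D$ is convex, welfare is strictly increasing on $[\bar k/4,\infty)$.

For $k\leq\bar k/4$, welfare is $W(0,0)=\phi/4-1$. As $k\to\infty$, it tends to $W(1,1)=\phi/4$. Multiplying by $\gamma\Delta^2$ restores the original units.
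\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:reg}]
The incumbent wins with probability $1/2-T/(2\phi)$. By~\eqref{eq:star}, $T=0$ for $L\geq2$, and $T=(2-L)^2/16$ for $1\leq L\leq2$. For $L\leq1$, put $s=\sqrt L=(\bar k/k)^{1/4}$. Then
\[
T=\frac{s^2}{2}-\frac{s^3}{2}+\frac{s^4}{16},\qquad \frac{dT}{ds}=\frac s4\left(s^2-6s+4\right).
\]
The derivative is positive for $0<s<3-\sqrt5$ and negative for $3-\sqrt5<s\leq1$. Since $L$ and $s$ decrease in $k$, the cutoff $T$ strictly increases on $[\bar k/4,k_c]$ and then strictly decreases to $0$.
\end{proof}

\end{document}
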